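\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Universal Prediction with General Parametric Classes:\\ The Regret Is Bounded, Logarithmic or Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the order of the minimax squared-error regret for predicting individual sequences against a general parametric class with unrestricted parameters. The prediction function may be nonlinear and discontinuous. We require that it stay strictly inside the range of the data and that it be semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. We prove that exactly three rates occur: $O(1)$, $\Theta(\ln n)$ and $\Theta(n)$. In particular, every such class that can be learned at all can be learned with logarithmic regret, and a single combinatorial condition separates the last two cases. The classification fails in every o-minimal structure that is not polynomially bounded. We also classify, with side information and with no bound on the outputs, all such classes that are linear in their parameters. For a nonzero class the regret is $\Theta(\ln n)$ if the features lie within a bounded scalar factor of a one-dimensional set. Otherwise, always predicting zero is exactly minimax optimal.
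\end{abstract}

\section{Introduction}
This paper concerns the sequential prediction of a real sequence $\{x[t]\}_{t\ge1}$ about which nothing is known except that $|x[t]|\le A$. At time $t$ an algorithm sees a regressor $z[t]$ from a set $Z$, announces $\hat x[t]$, and then observes $x[t]$. It is compared with the best member, chosen in hindsight, of a parametric class $\{f(w,\cdot):w\in\Real^m\}$. The minimax regret is
\begin{equation}\label{eq:regret}
R_n=\inf_{\text{algorithms}}\ \sup_{\text{sequences}}\left\{\sum_{t=1}^n(x[t]-\hat x[t])^2-\inf_{w\in\Real^m}\sum_{t=1}^n\bigl(x[t]-f(w,z[t])\bigr)^2\right\}.
\end{equation}
We consider two protocols. With \emph{side information}, the regressors are arbitrary. In the \emph{autoregressive} protocol, $Z=[-A,A]^a$ and $z[t]=(x[t-a],\dots,x[t-1])$, where $x[t]=0$ for $t\le0$. An upper bound for the first protocol holds for the second. In both, predicting zero shows that $R_n\le nA^2$.

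Vanli and Kozat \cite{VK} set out to bound \eqref{eq:regret} for a general $f$ in the autoregressive protocol. Their general lower bound is zero. They give logarithmic lower bounds for polynomial and linear predictors, and a logarithmic upper bound for \emph{separable} classes $f(w,z)=w^T\phi(z)$, with an added penalty proportional to $\|w\|^2$. This leaves the basic question open: \emph{which rates can a parametric class have, and when is the rate logarithmic?}

The usual argument for a logarithmic rate discretizes a compact parameter set, on which $f$ is Lipschitz. It does not apply to \eqref{eq:regret}, and counting parameters is not enough. For example, the one-tap predictors
\begin{equation}\label{eq:examples}
f_1(w,z)=\frac A2\,\frac{wz}{1+|wz|},\qquad f_2(w,z)=\frac A2\,\frac{wz}{1+w^2z^2},\qquad z=x[t-1],
\end{equation}
both lack finite uniform covers at small scales. We will see that the first has linear regret and the second has logarithmic regret.

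For linear predictors with bounded coefficients, the logarithmic rate is classical \cite{Vovk,AW,SKF}. Gaillard \emph{et al.} \cite{GGHS} asked whether it holds uniformly over coefficients and features. Chen \emph{et al.} \cite{CQRZ} recently showed that it does for one arbitrary feature, while two arbitrary features force linear regret. For abstract bounded classes, sublinear regret is characterized by finiteness of the sequential fat-shattering dimension at every scale \cite{RST}. Rates follow from the growth of sequential covering numbers \cite{RS,BDR,ST}, and a continuum of polynomial rates occurs. This theory takes the growth as an input and does not say which growths a parametric class can have. Online learnability is also known to correspond to stability in model theory \cite{CF,AB}, but that correspondence gives no control across scales.

Our main contribution is a classification for all \emph{tame} classes. These include every class built from arithmetic operations, roots, comparisons and analytic functions restricted to compact boxes; the definition is in Section~\ref{sec:lower}. An \emph{$\alpha$-ladder of length $L$} consists of parameters $w_1,\dots,w_L$ and regressors $z_1,\dots,z_{L-1}$ such that
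\begin{equation}\label{eq:ladder}
|f(w_i,z_j)-f(w_k,z_j)|\ge\alpha\qquad\text{whenever } i\le j<k .
\end{equation}
This is a form of the order property of continuous logic \cite{BU}. A class is \emph{ladder-free} if, for each $\alpha>0$, its $\alpha$-ladders have bounded length. For tame $f$ with $\sup|f|<A$, we prove in both protocols that
\begin{equation}\label{eq:tri}
R_n=\begin{cases}O(1)&\text{if the class contains finitely many distinct predictors},\\
\Theta(\ln n)&\text{if it is infinite and ladder-free},\\
\Theta(n)&\text{if it is not ladder-free}.\end{cases}
\end{equation}
The main step is the upper bound in the middle case, where a purely qualitative assumption yields the optimal rate. We also classify all tame separable classes with side information, without bounding their outputs. The two cases of \cite{CQRZ} are instances of this second classification.

Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} constructs the algorithms. Section~\ref{sec:match} combines them and shows that the notion of tameness is the right one. Section~\ref{sec:end} gives some consequences and the remaining questions.

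\section{Lower Bounds}\label{sec:lower}
Fix a polynomially bounded o-minimal expansion of the real field. We call a set or function \emph{tame} if it is definable in this structure, with real parameters. The semialgebraic sets form such a structure, as do the globally subanalytic sets \cite{DM}. The reader may substitute ``semialgebraic'' throughout. We use the following standard facts \cite{Dries,DM,Miller}.

\begin{itemize}
\item[(T1)] Anything defined from tame sets by Boolean operations and real quantifiers is tame. A tame subset of $\Real$ is a finite union of points and intervals. Their number is bounded uniformly over a tame family of such sets.
\item[(T2)] For each $k$, a tame function of one variable is $C^k$ off a finite set, and it has one-sided limits in $[-\infty,\infty]$. A tame set splits into finitely many cells on which given tame functions are continuous. A cell is a graph, or a band between two graphs, over a cell with one coordinate fewer. A $d$-dimensional cell is mapped homeomorphically onto an open set by some $d$ coordinates. A tame equivalence relation has a tame set of representatives.
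\item[(T3)] A tame function $h(s)$ either vanishes for all small $s>0$, or satisfies $h(s)\sim cs^p$ as $s\downarrow0$, where $c\ne0$ and $s\mapsto s^p$ is tame. In particular, if $h>0$, then for some integer $N\ge1$ we have $h(s)>s^N$ for all small $s$.
\end{itemize}

Constants may depend on the class and on $A$, but not on $n$.

\medskip
\noindent{\bf Theorem 1: }{\em Assume that $\sup|f|<A$. The following hold in both protocols.
\begin{itemize}
\item[(i)] If the class is not ladder-free, then $R_n=\Omega(n)$. With side information, $|f|\le A$ suffices.
\item[(ii)] If $f$ is tame and the class is infinite, then $R_n=\Omega(\ln n)$.
\end{itemize}}

As in \cite{Vovk,SKF,VK}, we draw the parameter at random and bound the cost of learning it. Part (ii) uses the familiar link between redundancy and mutual information \cite{MF}. In the autoregressive protocol we must also steer the sequence to chosen regressors, without disturbing the optimality of the hidden predictor.

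\medskip
{\em Proof of Theorem 1: }
Choose $\kappa\ge0$ with $|f|\le(1-4\kappa)A$, taking $\kappa>0$ if $\sup|f|<A$. Draw $W$ uniformly from a list $w_1,\dots,w_L$. At time $t$ let $\mu_t=f(W,z[t])$, and let $b_t\in[-A,A]$ be a target determined by the earlier symbols. Draw a symbol $\omega_t\in\{0,+,-\}$ with
\[
P(0)=\kappa,\qquad P(\pm)=\frac{1-\kappa}{2}\pm\frac{\mu_t-\kappa b_t}{2A}\ \ge\ \kappa ,
\]
and set $x[t]=b_t$, $A$ or $-A$, respectively. Given $W$ and the past, $x[t]$ has mean $\mu_t$. The expected excess loss over $f(W,\cdot)$ at time $t$ is therefore $E(\hat x[t]-\mu_t)^2$. Since $\hat x[t]$ is a function of $\omega_1^{t-1}$,
\begin{equation}\label{eq:var}
R_n\ge\sum_{t=1}^nE\Var(\mu_t\mid\omega_1^{t-1}).
\end{equation}

Divide time into blocks of length $a+1$, where $a=0$ for side information. In each block we \emph{query} a regressor $z$. With side information we simply present it, with target $0$. In the autoregressive protocol the targets are the entries of $z$ followed by $0$, and the query succeeds if the first $a$ symbols are $0$. The success probability is $\pi=1$ in the first case and $\pi=\kappa^a$ in the second, whatever $W$ is. Hence, on success, the last regressor of the block is $z$ and the posterior of $W$ is the same as at the start of the block.

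(i) Use an $\alpha$-ladder of length $L=6\cdot3^n$. At the start of a block there are at most $3^n$ symbol histories. A history whose posterior has an atom larger than $1/3$ has probability at most $3/L$. So with probability at least $1/2$ there is no such atom. In that case choose $j$ such that $\{w_1,\dots,w_j\}$ has posterior mass in $[1/3,2/3]$, and query $z_j$. By \eqref{eq:ladder}, the posterior variance of $f(W,z_j)$ is at least $2\alpha^2/9$. Thus \eqref{eq:var} gives
\begin{equation}\label{eq:lin}
R_n\ge\frac{\pi\alpha^2}{9}\left\lfloor\frac n{a+1}\right\rfloor .
\end{equation}

(ii) By (T2) there is a tame curve $w(s)$ of parameters giving distinct predictors. The function
\[
\Delta(s,s')=\sup_z|f(w(s),z)-f(w(s'),z)|
\]
is tame, and positive for $s<s'$. A two-dimensional cell immediately above the diagonal gives a compact interval $J$ such that $\Delta$ is continuous on $\{s<s'\}\cap J^2$. Its minimum there over $s'-s\ge h$ is positive and tame in $h$. Apply (T3) and take equally spaced points of $J$. For some $N$ and all large $L$, we obtain $L$ predictors such that each pair differs by at least $\alpha=L^{-N}$ at some regressor.

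For each pair, query this regressor $Q=\lceil4A^2L^2/(\pi\alpha)^2\rceil$ times. In each block record the last sample times the indicator of success. Given $W$, the records for a regressor $z$ are independent, bounded by $A$, and have mean $\pi f(W,z)$. By Chebyshev's inequality, with probability at least $1/2$ every average deviates from its mean by less than $\pi\alpha/2$, and then the averages identify $W$. Fano's inequality gives $I(W;\omega_1^n)\ge\frac12\ln L-\ln2$. The queries take $O(L^{2N+4})$ steps, so $L$ can be taken of the order of a positive power of $n$.

Finally, bounding relative entropy by $\chi^2$ divergence and using $P(\pm)\ge\kappa$ gives
\[
I(W;\omega_t\mid\omega_1^{t-1})\le\frac{E\Var(\mu_t\mid\omega_1^{t-1})}{2A^2\kappa}.
\]
By \eqref{eq:var}, $R_n\ge2A^2\kappa\,I(W;\omega_1^n)=\Omega(\ln n)$. \hfill$\square$

\subsection{Separable Prediction}
Let $f(w,z)=w^T\phi(z)$ with $\phi$ tame, and put $\Phi=\phi(Z)\subseteq\Real^m$. We call $\Phi$ \emph{thin} if
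\[
\Phi\subseteq\{s\gamma:\ 1\le s\le M,\ \gamma\in\Gamma\}
\]
for some $M<\infty$ and some tame set $\Gamma$ of dimension at most one.

\medskip
\noindent{\bf Theorem 2: }{\em With side information, if $\Phi$ is not thin, then $R_n=nA^2$ for every $n$.}

\medskip
Thus no algorithm improves on the zero predictor in the worst case. For $\Phi=\Real^2$, linear growth is due to \cite{CQRZ}. We show that every set that is not thin contains arbitrarily deep copies of that two-dimensional problem.

\medskip
{\em Proof of Theorem 2: }
We claim that, for every $M$, some linear image of $\Phi$ in $\Real^2$ contains the wedge
\[
V_M=\{s(1,\theta):1\le s\le M,\ |\theta|\le1\}.
\]
A finite union of thin sets is thin. After passing to a subset and changing coordinates, we may therefore assume that the first coordinate is positive on $\Phi$. Write its points as $s(1,p)$ and decompose the set of pairs $(p,s)$ into cells. Some cell corresponds to a set that is not thin. Let $P$ be its projection to the $p$ coordinates. A ray is thin, so $\dim P\ge1$.

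Suppose that $\dim P=1$. A graph over $P$ gives a thin set, so the cell is a band $s_-(p)<s<s_+(p)$. The inequality $s_+\le Ms_-$ must fail somewhere, since otherwise the band would also give a thin set. By continuity, the cell contains $U\times[s_0,Ms_0]$ for some $s_0>0$ and some nonempty open $U\subseteq P$. Some coordinate $p_i$ maps $U$ onto a set containing an interval $[c-h,c+h]$ with $h>0$. The linear map $s(1,p)\mapsto(s/s_0)\,(1,(p_i-c)/h)$ proves the claim.

Suppose that $\dim P\ge2$. There are a pair $\bar p$ of coordinates of $p$, and a closed disc of values of $\bar p$, over which the cell has a continuous section. Let $\bar p_0$ be the center of the disc. The linear map $s(1,p)\mapsto s(\bar p-\bar p_0)$ sends this section to the points $s(\bar p)(\bar p-\bar p_0)$, where $s(\bar p)$ is positive and continuous. By the intermediate value theorem along each radius, these points cover a neighborhood of the origin. Rescaling proves the claim.

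Now take $\lambda\ge2$ and $M=\lambda^n$. Starting from $\theta_1=0$, present at time $t$ a regressor whose feature vector has image $\lambda^t(1,\theta_t)\in V_M$. Choose $\eps_t\in\{\pm1\}$ with $\eps_t\hat x[t]\le0$, and put
\[
x[t]=A\eps_t,\qquad\theta_{t+1}=\theta_t+\eps_t\lambda^{-t}.
\]
The algorithm loses at least $nA^2$. One member of the class predicts $A\lambda^t(\theta_{n+1}-\theta_t)$ at every time $t$, and this is within $A/(\lambda-1)$ of $x[t]$. Letting $\lambda\to\infty$ gives $R_n\ge nA^2$. \hfill$\square$

\subsection{Multivariate Polynomial Prediction}
The same obstruction can appear without side information. Consider any autoregressive separable class whose features include $x[t-1]$, $x^2[t-1]$, $x[t-2]$ and $x^2[t-2]$, such as a second-order Volterra filter. We show that
\begin{equation}\label{eq:volterra}
R_n\ge(n/4-5)A^2 .
\end{equation}
In particular, the penalty on the coefficients cannot be removed from the multivariate polynomial upper bound of \cite{VK}.

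Choose $\eps_t\in\{0,1\}$ with $|\hat x[t]-A\eps_t|\ge A/2$. Put $u_1=1$ and $\theta_3=\lambda\ge4$, and for $t\ge3$ define
\[
u_{t-1}=\theta_tu_{t-2},\qquad\theta_{t+1}=\theta_t+\eps_t/u_{t-2}.
\]
By induction $|\theta_t-\lambda|\le2$, and $u_t$ depends only on $\eps_1,\dots,\eps_t$. For small $\delta>0$, let $x[t]$ be the root near $A\eps_t$ of $q(x)=\delta u_t$, where $q(x)=x(A-x)$. The predictor
\[
(A/\delta)\bigl(\theta_{n+1}\,q(x[t-2])-q(x[t-1])\bigr)
\]
belongs to the class. It outputs $0$ and $-A$ at the first two times, losing at most $5A^2$. For $t\ge3$ it outputs $Au_{t-2}(\theta_{n+1}-\theta_t)$, which is within $A/(\lambda-3)$ of $A\eps_t$. Letting $\delta\to0$ and then $\lambda\to\infty$ proves \eqref{eq:volterra}.

\section{A General Method for Logarithmic Regret}\label{sec:upper}
An \emph{expert} is a rule that outputs a number at time $t$ from $z[1],\dots,z[t]$. A finite set $\mathcal E$ of experts is a \emph{cover of accuracy $\alpha$} for horizon $n$ if, for every $w$ and every regressor sequence, some expert is within $\alpha$ of $f(w,z[t])$ for all $t\le n$.

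For data and predictions in $[-A,A]$, the aggregating algorithm has regret at most $2A^2\ln|\mathcal E|$ against $\mathcal E$ \cite{Vovk}. Clipping to $[-A,A]$ never increases the loss, and the loss is $4A$-Lipschitz on this interval. A cover therefore gives
\begin{equation}\label{eq:aa}
R_n\le2A^2\ln|\mathcal E|+4A\alpha n .
\end{equation}

\noindent{\bf Theorem 3: }{\em A bounded, tame, ladder-free class has covers of accuracy $O(1/n)$ and size $n^{O(1)}$. Consequently $R_n=O(\ln n)$ in both protocols.}

\medskip
Following \cite{BPS}, our experts guess the times at which a reference procedure makes mistakes. Each guess costs $O(\ln n)$ bits, so the number of mistakes has to stay bounded as the accuracy improves. We obtain such a procedure by learning one coordinate of $w$ at a time. Each mistake exposes a distance from the true coordinate at which a prediction jumps. Tameness confines these distances to a bounded number of intervals, and the absence of ladders makes each interval short on a logarithmic scale.

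We need two lemmas. The first is a weak form of o-minimal preparation \cite{DS}, and we give a direct proof.

\medskip
\noindent{\bf Lemma 1: }{\em For every tame family of functions $g:(0,\infty)\to[-1,1]$ there is an integer $B$ with the following property. For each $\eta>0$ there is $\lambda_0>0$ such that every member $g$ has a nonempty set $T\subset\Real$ of at most $B$ points for which $G(\tau)=g(e^\tau)$ has oscillation at most $\eta$ on every interval at distance at least $\lambda_0$ from $T$.}

\medskip
{\em Proof of Lemma 1: }
Given $M>0$, call $s$ a break point if $g$ is not $C^1$ near $s$. Call any other point steep if $s|g'(s)|>1/M$, and flat otherwise. By (T1) and (T2), the numbers of break points and of components of the steep set are bounded independently of $g$ and $M$. On a steep component $G$ is monotone with $|G'|>1/M$, so the component has length at most $2M$ in the variable $\tau$. Let $T$ consist of $0$, the logarithms of the break points, and the logarithm of one point from each steep component. With $\lambda_0=2M+1$, each interval in the statement corresponds to an interval of flat points.

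It remains to find $M$ for which the oscillation on every flat interval is at most $\eta$. If there were none, then for each $M$ some member would have a flat interval $[s,s']$ with $|g(s')-g(s)|>\eta$. The infimum of $s'/s$ over all such members and intervals would be a finite tame function of $M$. It would be at least $e^{\eta M}$, contradicting (T3). \hfill$\square$

\medskip
For the induction we work with a tame function $F(\chi,w,z)\in[-1,1]$, where $\chi$ is a known \emph{context} in a tame set. We assume that $F$ is \emph{uniformly ladder-free}: for each $\alpha$, the length of the $\alpha$-ladders of $F(\chi,\cdot,\cdot)$ is bounded independently of $\chi$.

Write $w=(u,v)$ with $v\in\Real$. Given $(\chi,u,v)$, a side $\sigma\in\{\pm1\}$ and a regressor $z$, put
\[
g(s)=F(\chi,u,v+\sigma s,z),\qquad s\ge0 .
\]
Let $B$ be the integer of Lemma 1 for this family, and let $K=2B+1$. For $\alpha,\eps\in(0,1)$, put
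\[
\beta=\frac{\alpha}{3B+2},\qquad\rho^\sigma(z)=\inf\{s>0:|g(s)-g(0)|>\beta\}.
\]
We call $z$ a \emph{$\sigma$-error at radius $r>0$} if there are points $s_k\in[\eps^kr/2,\,2\eps^kr]$, $1\le k\le K$, such that $|g(s_k)-g(0)|>\alpha$ for at least $B+1$ indices $k$. In that case $\rho^\sigma(z)$ is finite.

A \emph{chain of length $D$} at $(\chi,u,v)$ consists of radii $r_1,\dots,r_D$ and, for each $j$ and each side $\sigma$, a $\sigma$-error $z_j^\sigma$ at radius $r_j$, such that
\[
\rho^\sigma(z_j^\sigma)>0\quad(j\le D),\qquad r_{j+1}\le\rho^+(z_j^+)+\rho^-(z_j^-)\quad(j<D).
\]

\noindent{\bf Lemma 2: }{\em There are positive integers $D$ and $N$ such that, for all sufficiently small $\alpha$ and for $\eps=\alpha^N$, there is no chain of length $D$ at any $(\chi,u,v)$.}

\medskip
{\em Proof of Lemma 2: }
Fix $\alpha$, and choose $L\ge2$ such that no context has a $2\beta$-ladder of length $L$. We will need no estimate of $L$. Fix $(\chi,u,v)$ and write $G(\tau)=g(e^\tau)$.

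\emph{Step 1: Jumps lie in few short intervals.}
For $\lambda>0$, call $\tau$ a \emph{$\lambda$-jump} on side $\sigma$ if some regressor $z$, called a witness, satisfies
\begin{equation}\label{eq:jump}
|G(\tau')-G(\tau'')|>2\beta\quad\text{for all }\tau'\in[\tau-\lambda-L\lambda,\ \tau-\lambda],\ \ \tau''\in[\tau,\ \tau+L\lambda].
\end{equation}
Suppose that $\tau_0+j\lambda$ were a $\lambda$-jump on side $\sigma$ for each $j=1,\dots,L-1$. The witnesses and the parameters $(u,\,v+\sigma e^{\tau_0+(i-1)\lambda})$, $1\le i\le L$, would form a $2\beta$-ladder. Hence an interval of $\lambda$-jumps on one side has length at most $L\lambda$.

Condition \eqref{eq:jump} is tame in $(\chi,u,v,z,\beta)$ and the three numbers $e^\tau$, $e^\lambda$, $e^{L\lambda}$, regarded as independent real variables. By (T1), the $\lambda$-jumps on one side form at most $B'$ points and intervals. The number $B'$ depends only on $F$, and in particular not on $\alpha$, $\lambda$ or $L$.

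\emph{Step 2: Each error produces a jump.}
Take $\lambda_0$ from Lemma 1 with $\eta=\beta$. Put $d_1=1$, and for $1\le i\le B$ define
\[
\lambda_i=Bd_i+2\lambda_0,\qquad d_{i+1}=(L+1)\lambda_i .
\]
These numbers depend only on $F$ and $\alpha$. Assume that
\begin{equation}\label{eq:small}
\ln\frac1{4\eps}>L\lambda_B .
\end{equation}
Let $z$ be a $\sigma$-error at radius $r$ with $\rho^\sigma(z)>0$. We claim that, for some $1\le i\le B$, there is a $\lambda_i$-jump $\tau$ on side $\sigma$ with
\begin{equation}\label{eq:sandwich}
\rho^\sigma(z)\le e^\tau\le2\eps r .
\end{equation}

Let $T$ be the set given by Lemma 1 for this $g$. There are at most $B-1$ gaps between its consecutive points, so for some $i\le B$ no gap has length in $(d_i,d_{i+1}]$. Split $T$ into groups at the gaps longer than $d_{i+1}$. Each group has diameter at most $(B-1)d_i$. To a group with largest point $t$, assign the \emph{window} $(t+\lambda_0-\lambda_i,\ t+\lambda_0)$. It contains all points at distance less than $\lambda_0$ from the group. The complement of the windows consists of at most $B+1$ closed intervals, which we call \emph{plateaus}. Each plateau is longer than $L\lambda_i$, and $G$ has oscillation at most $\beta$ on it.

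By \eqref{eq:small}, a window contains at most one of the points $\ln s_k$. There are at most $B$ windows. Hence some $\tau^*=\ln s_k$ lies on a plateau and satisfies $|G(\tau^*)-g(0)|>\alpha$. Since $\rho^\sigma(z)>0$, the leftmost plateau contains a point at which $|G-g(0)|\le\beta$.

Suppose that, for every window to the left of $\tau^*$, the regressor $z$ failed to witness a $\lambda_i$-jump at its right end. Then the two plateaus adjacent to each such window would contain points whose values differ by at most $2\beta$. This would give
\[
|G(\tau^*)-g(0)|\le\beta+(B+1)\beta+2B\beta=\alpha,
\]
a contradiction. So $z$ witnesses a $\lambda_i$-jump $\tau\le\tau^*\le\ln(2\eps r)$. One of $G(\tau-\lambda_i)$ and $G(\tau)$ differs from $g(0)$ by more than $\beta$. This proves \eqref{eq:sandwich}.

\emph{Step 3: The length of a chain is bounded independently of $\alpha$.}
Consider a chain, still assuming \eqref{eq:small}. Let $\tau_j$ be the larger of the jumps produced by $z_j^+$ and $z_j^-$. By \eqref{eq:sandwich},
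\[
e^{\tau_{j+1}}\le2\eps r_{j+1}\le4\eps e^{\tau_j}.
\]
Thus the $\tau_j$ are more than $L\lambda_B$ apart. By Step 1, they lie in a union of at most $2BB'$ intervals, each of length at most $L\lambda_B$. So there is no chain of length $D=2BB'+1$.

\emph{Step 4: A polynomial value of $\eps$ suffices.}
The integers $D$ and $K$ do not depend on $\alpha$. Hence the existence of a chain of length $D$, at some $(\chi,u,v)$, is a tame condition on $(\alpha,\eps)$. Let $\eps^*(\alpha)$ be the supremum of those $\eps_0\le1$ for which this condition fails for all $\eps<\eps_0$. This function is tame, and it is positive by Step 3. By (T3), $\eps^*(\alpha)>\alpha^N$ for some $N$ and all small $\alpha$. \hfill$\square$

\medskip
{\em Proof of Theorem 3: }
Rescale so that $|f|\le1$. Compose each parameter with a semialgebraic map $\Real\to\Real$ that sends $(0,1)$ onto $\Real$. The class is unchanged, and every member now has a parameter in $[0,1]^m$. It suffices to prove the following statement by induction on $m$.

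\begin{quote}
If $F$ is tame, bounded by $1$ and uniformly ladder-free, then there are $C$ and $n_0$ such that, for all $n\ge n_0$ and all $\chi$, the class $\{F(\chi,w,\cdot):w\in[0,1]^m\}$ has a cover of accuracy $m/n$ and size at most $n^C$.
\end{quote}

For $m=0$ one expert suffices. For $m\ge1$ use Lemma 2, and set $\alpha=1/n$, $\eps=\alpha^N$ and $\delta=\eps^K/2$.

\emph{Step 1: A family with one parameter fewer.}
By (T1), the set $\{v':F(\chi,u,v',z)>y\}$ has at most $B''$ boundary points, uniformly in $(\chi,u,y,z)$. A \emph{mark} is a triple $\nu=(i,y,z)$ with $i\in\{0,\dots,B''+1\}$. Its \emph{value} $b(\chi,u,\nu)$ is the $i$th of these boundary points if that point exists. It is $1$ if $i=B''+1$, and $0$ in all other cases. For a new context $\chi'=(\chi,\nu,\nu',\theta)$ with $\theta\in\Real$, define
\[
F'(\chi',u,z)=F\bigl(\chi,\ u,\ (1-\theta)\,b(\chi,u,\nu)+\theta\,b(\chi,u,\nu'),\ z\bigr).
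\]
This function is tame. For fixed $\chi'$ it defines a subclass of $F(\chi,\cdot,\cdot)$, so it is uniformly ladder-free. By induction, each $\chi'$ has a cover $\mathcal E_{\chi'}$ of accuracy $(m-1)/n$ and size at most $n^{C'}$. Fix an enumeration of each of these covers.

\emph{Step 2: A reference procedure.}
Fix $\chi$, $(u,v)\in[0,1]^m$ and the regressor sequence. The following procedure knows $(u,v)$. It holds two marks $\nu,\nu'$ with values $p\le v\le q$, initially $0$ and $1$.

At the start of a \emph{round}, put $r=q-p$ and choose $\theta\in\delta\mathbb Z\cap[0,1]$ with $|p+\theta r-v|\le\delta r$. The round has two \emph{phases}, first with $\sigma=+1$ and then with $\sigma=-1$. At each time $t$ of a phase, compute the median of
\begin{equation}\label{eq:probes}
F\bigl(\chi,\ u,\ p+(\theta+\sigma\eps^k)r,\ z[t]\bigr),\qquad k=1,\dots,K .
\end{equation}
A \emph{mistake} occurs if this median differs from $F(\chi,u,v,z[t])$ by more than $\alpha$. The phase ends at its first mistake, and the next phase starts at the next time.

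No mistake occurs if $r=0$. If $r>0$, the arguments in \eqref{eq:probes} have the form $v+\sigma s_k$ with $s_k\in[\eps^kr/2,2\eps^kr]$. At a mistake, $z[t]$ is therefore a $\sigma$-error at radius $r$. Put $\rho=\rho^\sigma(z[t])$.

There are points $s\ge\rho$, arbitrarily close to $\rho$, at which $g(s)-g(0)$ has a fixed sign and exceeds $\beta$ in magnitude. Choose $y\in(\beta/2)\mathbb Z\cap[-2,2]$ strictly between $g(0)$ and $g(0)\pm\beta$, using that sign. For each such $s$, the set $\{v':F(\chi,u,v',z[t])>y\}$ has a boundary point in the closed segment from $v$ to $v+\sigma s$. Its boundary is finite. So some mark $(i,y,z[t])$ has its value in the closed segment from $v$ to $v+\sigma\rho$.

If $\rho=0$, this value is $v$. We then use the mark for both endpoints and start a new round at once, in which no mistake occurs. If both phases end with $\rho>0$, call the round complete. The next round uses the two new marks, whose values satisfy $p\le v\le q$ and $q-p\le\rho^++\rho^-$.

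The complete rounds form a chain. By Lemma 2 there are fewer than $D$ of them, so there are at most $2D+1$ phases in all.

\emph{Step 3: The experts.}
The $k$th number in \eqref{eq:probes} equals $F'(\chi'_k,u,z[t])$, where $\chi'_k=(\chi,\nu,\nu',\theta+\sigma\eps^k)$. Some expert in $\mathcal E_{\chi'_k}$, run on the whole regressor sequence, approximates it within $(m-1)/n$. Describe each phase by the following data:
\begin{itemize}
\item its last time, its side $\sigma$, and $\theta$;
\item its two marks, each given by $i$, $y$ and the earlier time whose regressor it uses (the initial marks are fixed);
\item the indices of the $K$ approximating experts;
\item if it ends in a mistake, the value of $F(\chi,u,v,z[t])$ at that time, rounded to within $\alpha$.
\end{itemize}
Each item has $n^{O(1)}$ possible values, and the number of phases is bounded. Hence there are $n^{O(1)}$ descriptions, uniformly in $\chi$.

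Each description defines an expert that does not know $(u,v)$. At the start of a phase it recovers the contexts $\chi'_k$ from the description and the past regressors. It outputs the median of the $K$ indexed experts, except at a declared mistake, where it outputs the rounded value. An ill-formed description outputs zero. The median is $1$-Lipschitz for the maximum norm, so the correct description has error at most $\alpha+(m-1)/n=m/n$. This completes the induction, and \eqref{eq:aa} gives the regret bound. \hfill$\square$

\subsection{Separable Prediction}
Nonzero separable classes are unbounded, and clipping them can create ladders. They need a separate argument, which uses the fact that a competitive predictor cannot be very large at any observed regressor.

\medskip
\noindent{\bf Theorem 4: }{\em If $\phi$ is tame and $\Phi$ is thin, then $R_n=O(\ln n)$ in both protocols.}

\medskip
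In particular, this holds for any finite collection of tame features of one scalar regressor, even if the features are unbounded or discontinuous.

\medskip
{\em Proof of Theorem 4: }
\emph{Step 1: Reduction to one end of an arc.}
For each $z$, fix a representation $\phi(z)=s(z)\gamma(z)$ with $1\le s(z)\le M$ and $\gamma(z)\in\Gamma$. Since $w=0$ loses at most $nA^2$, we need only consider $w$ with $|w^T\phi(z[t])|\le2A\sqrt n$ for all $t$. Divide $w$ by $2A\sqrt n$ and put $\alpha=n^{-2}$. By the argument for \eqref{eq:aa}, it suffices to find $n^{O(1)}$ experts such that one of them tracks $w^T\gamma(z[t])$ within $O(\alpha)$ whenever all these values lie in $[-1,1]$.

We may split $\Gamma$ into finitely many parts and take the product of their sets of experts. A single point needs $O(1/\alpha)$ experts. By (T2), it remains to treat a tame arc $\gamma:(0,1)\to\Real^m$. Parametrize a one-sided neighborhood of $\zeta\in[0,1]$ by $\zeta\pm e^\tau$, $\tau\le\tau_0$. By compactness, finitely many such neighborhoods and points cover $(0,1)$, however small each neighborhood is chosen. We may therefore consider only
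\[
G(\tau)=w^T\gamma(\zeta\pm e^\tau),\qquad\tau\le\tau_0,
\]
where $\tau_0$ is as negative as we wish, independently of $w$ and $n$.

\emph{Step 2: A Markov-type inequality.}
By (T3) and elimination of equal leading terms, the germs at $-\infty$ of these functions have a basis $\Psi_i(\tau)\sim e^{p_i\tau}$, $1\le i\le k$, with distinct exponents. The case $k=0$ is trivial. After decreasing $\tau_0$, the $\Psi_i$ are positive and $C^k$, and every $G$ has the form $\sum_ic_i\Psi_i$ on the whole domain.

The derivatives of $e^{-p_i\tau}\Psi_i(\tau)$ are tame functions of $e^\tau$, so they have limits at $-\infty$. Since the function tends to $1$, these limits are successively seen to be zero. Thus $e^{-p_i\tau}\Psi_i^{(j)}(\tau)\to p_i^j$. Put $H(\tau)=\max_i|c_i|e^{p_i\tau}$. The Vandermonde matrix of the $p_i$ is invertible, so after decreasing $\tau_0$ again,
\[
\max_{0\le j<k}|G^{(j)}(\tau)|\ge cH(\tau),\qquad|G^{(k)}(\tau)|\le CH(\tau).
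\]
Here and below, the positive constants $c$ and $C$ do not depend on $w$. Also, $H$ changes by a bounded factor over a bounded distance.

Let $I$ be an interval of length $0<\ell\le1$ in the domain, and let $I^*$ consist of the points of the domain within distance $\ell$ of $I$. Let $P$ be the Taylor polynomial of $G$ of degree $k-1$ at any $\tau\in I$. Equivalence of norms on polynomials and Taylor's theorem give
\[
\sup_I|P|\ge cH(\tau)\ell^{k-1},\qquad\ell\sup_{I^*}|P'|\le C\sup_I|P|,\qquad\sup_{I^*}\bigl(|G-P|+\ell|G'-P'|\bigr)\le CH(\tau)\ell^k .
\]
If $\ell$ is at most a small constant $\ell_0$, it follows that $\sup_I|P|\le2\sup_I|G|$. Hence
\begin{equation}\label{eq:markov}
\ell\le\ell_0\ \text{ and }\ |G|\le1\text{ on }I\quad\Longrightarrow\quad|G'|\le C/\ell\text{ on }I^*\ \text{ and }\ H\le C\ell^{1-k}\text{ on }I .
\end{equation}

\emph{Step 3: The experts.}
The observed points lie in $\{\tau\le\tau_0:|G(\tau)|\le1\}$, which has a bounded number of components by (T1). Call a component \emph{long} if its length is at least $\ell_0$, and \emph{short} otherwise. By \eqref{eq:markov}, at any point of a long component all the terms $c_i\Psi_i$ are bounded by a constant. So is $G'$, within distance $\ell_0$ of that point.

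The correct expert is told the following times and data. It uses each item from the indicated time onward, including that time.
\begin{enumerate}
\item For each visited component, it is told the time of the first visit, and the value of $G$ there to within $\alpha$. The point visited is the \emph{anchor} of the component.
\item For each short component $I$ of length $\ell>0$, it is told the first time, if any, at which a point of $I$ at distance $d>\alpha\ell$ from its anchor is visited. Then $d\le\ell<d/\alpha$. The expert is told an interval $I'$ with $I\subseteq I'\subseteq I^*$, obtained by rounding outward to the grid of mesh $d$ through the anchor and truncating at $\tau_0$. This takes $O(\alpha^{-2})$ choices. It is also told $G$ on $I'$ to within $\alpha$. This takes $O(\alpha^{-k})$ choices, because $G$ lies in a $k$-dimensional space and $|G|\le C$ on $I'$ by \eqref{eq:markov}.
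\item For each $i$, it is told the first time, if any, at which a point of a long component with $|c_i\Psi_i|>\alpha$ is visited, and the value of $c_i\Psi_i$ there to within $\alpha^2$. This gives an estimate $\hat c_i$ with relative error at most $\alpha$. Before that time it uses $\hat c_i=0$. Thus $\sum_i\hat c_i\Psi_i$ is within $O(\alpha)$ of $G$ at every visit to a long component.
\end{enumerate}
There are $n^{O(1)}$ descriptions in all.

At the current point $\tau$, the expert predicts as follows. If $\tau$ lies in a described interval $I'$, it uses the approximation on $I'$. Otherwise, if the nearest anchor is within $\alpha\ell_0$, it uses the value at that anchor. Otherwise, it uses $\sum_i\hat c_i\Psi_i(\tau)$.

The first rule always has error at most $\alpha$. In a long component, the other two rules have error $O(\alpha)$. Suppose that $\tau$ lies in a short component $I$ of length $\ell$ and that the first rule does not apply. Then $I$ has not yet been described, so $\tau$ is within $\alpha\ell$ of the anchor of $I$. The second rule therefore applies. If $\ell=0$, then $\tau$ is itself an anchor. If $\ell>0$, the nearest anchor lies in $I^*$ and is within $\alpha\ell$ of $\tau$, so \eqref{eq:markov} bounds the error by $O(\alpha)$. \hfill$\square$

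\section{Matching Upper and Lower Bounds}\label{sec:match}
We can now state the classification.

\medskip
\noindent{\bf Theorem 5: }{\em Let $f$ be tame.
\begin{itemize}
\item[(i)] If $\sup|f|<A$, then the trichotomy \eqref{eq:tri} holds in both protocols.
\item[(ii)] If $|f|\le A$, then, with side information, $R_n=O(\ln n)$ for a ladder-free class and $R_n=\Theta(n)$ otherwise.
\item[(iii)] If $f(w,z)=w^T\phi(z)$ with $\phi\not\equiv0$, then, with side information, $R_n=\Theta(\ln n)$ if $\Phi$ is thin, and $R_n=nA^2$ for all $n$ otherwise.
\end{itemize}}

{\em Proof of Theorem 5: }
A finite class is its own cover, so \eqref{eq:aa} gives $R_n=O(1)$. The remaining claims in (i) and (ii) follow from Theorems 1 and 3 and the bound $R_n\le nA^2$. For (iii), use Theorems 2 and 4. The logarithmic lower bound there follows from Theorem 1(ii), by repeating one regressor with $\phi(z)\ne0$ and keeping the predictors whose value at it lies in $[-A/2,A/2]$. \hfill$\square$

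\subsection{One-Tap Nonlinear Prediction}
We return to \eqref{eq:examples}. For $f_1$, the choices $w_i=9^i/A$ and $z_j=9^{-j}A/3$ give $(A/4)$-ladders of every length. Hence $R_n=\Theta(n)$.

For $f_2$, consider an $\alpha$-ladder of length $L$. For each $j$, the inequality $|f_2(w_i,z_j)|\ge\alpha/2$ holds either for all $i\le j$ or for all $i>j$. After reversing the ladder if necessary, the first alternative holds on a set $J$ of at least $(L-1)/2$ indices. With $C=A/\alpha$, we then have $1/C\le|w_iz_j|\le C$ for $i\le j\in J$. Hence $|w_j/w_1|\le C^2$ for $j\in J$. For $j<k$ in $J$,
\[
\alpha\le\frac A2\,|w_j-w_k|\,|z_j|\le\frac{AC}2\left|\frac{w_j}{w_1}-\frac{w_k}{w_1}\right| .
\]
The ratios $w_j/w_1$, $j\in J$, are thus bounded and separated, which bounds $L$. So $R_n=\Theta(\ln n)$.

\subsection{Necessity of Polynomial Boundedness}
Put $h(s)=(2+\ln(1/s))^{-1/4}$ for $0<s\le1$, and $h(s)=0$ for $s\le0$. Consider, with side information, the class $f(w,z)=(A/2)h(z-w)$, where $z\in[0,1]$ and $w$ is clipped to $[0,1]$.

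The points $w_i=i/L$ and $z_j=(j+1)/L$ form a ladder with $\alpha=(A/2)h(1/L)$. Taking $L=6\cdot3^n$ in \eqref{eq:lin} gives $R_n=\Omega(n^{1/2})$. On the other hand, $h$ is increasing and concave on $[0,1]$, so it is its own modulus of continuity. A parameter grid of mesh $e^{-k}$ is therefore a cover of accuracy $O(k^{-1/4})$. Taking $k=n^{4/5}$ in \eqref{eq:aa} gives $R_n=O(n^{4/5})$. This class thus has an intermediate rate.

By Miller's theorem \cite{Miller}, an o-minimal expansion of the real field that is not polynomially bounded defines the exponential function, and hence this class. So \emph{the trichotomy holds throughout an o-minimal expansion of the real field if and only if that structure is polynomially bounded.}

\section{Concluding Remarks}\label{sec:end}
For the parametric classes of Theorem 5, there is no rate between logarithmic and linear regret. All the bounds also hold for the expected regret of randomized algorithms, since replacing a random prediction by its mean cannot increase the expected loss, as observed in \cite{VK}. The horizon need not be known, because restarting on blocks of length $2^{2^j}$ preserves the order $\ln n$.

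Theorem 3 is a statement about covers, and it has a consequence that does not involve a loss. A tree of depth $d$ shattered with gap $\alpha$ forces every cover of accuracy less than $\alpha/2$ to have at least $2^d$ members. Taking $n$ of order $d+1/\alpha$ gives $d=O(\ln(1/\alpha))$ for a bounded, tame, ladder-free class. A class with finite sequential fat-shattering dimension at every scale has sublinear regret \cite{RST}, so it is ladder-free by Theorem 1. Hence the sequential fat-shattering dimension of a bounded tame class is either infinite at some scale or $O(\ln(1/\alpha))$ as $\alpha\to0$.

We have determined the order of the regret, but not the constant in front of $\ln n$, for which our induction gives no useful estimate. Two families of classes also remain unclassified. One consists of nonlinear classes whose outputs leave $[-A,A]$. The other consists of autoregressive classes with $\sup|f|\ge A$, including the separable ones. Theorems 3 and 4 still give sufficient conditions for logarithmic regret in these cases.

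\end{document}
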